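# A SHORT PROOF OF THE CONVERGENCE BOUND FOR DICTIONARY LEARNING UNDER GENERATIVE COEFFICIENT PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary learning under a generative prior asks for an unknown matrix $A^*$, given noisy samples of $A^*G(z)$ for a known model $G$. The main theorem of the paper that introduced this problem bounds the column-wise error of alternating minimization by a geometrically decaying term plus a bias. In this paper, we prove that theorem, with its original hypotheses and constants, in half a page of linear algebra. The bound holds for every realization of the samples, and not only in expectation. The proof also exposes a limitation of the theorem: its hypotheses make the bias at least as large as the squared error of any matrix the algorithm can return. We therefore add a second short argument, which establishes contraction in Frobenius norm under a stability condition on the decoder. Finally, we prove the noiseless version of the theorem, after a necessary correction concerning the projection step.

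## 1 INTRODUCTION

Sparse coding represents each signal as a combination of a few atoms from a dictionary that is itself learned from data (Olshausen & Field, 1997). In compressed sensing, where the matrix is known, Bora et al. (2017) showed that the range of a generative model can take the place of the set of sparse vectors. The manuscript *Dictionary Learning under Generative Coefficient Priors, with Applications to Compression* (Anonymous, n.d.), which we call the source paper, brings these ideas together. It proposes an alternating minimization algorithm for learning $A^*$ from samples $y=A^*G(z)+w$. Its main result, Theorem 5.2, is a biased geometric bound on the error of each column.

The original argument follows the iterates. It bounds the decoding residual, converts this into a bound on the decoded coefficients, and shows that the population gradient is correlated with the error. It then transfers the correlation to the sampled gradient with high probability, and concludes with a convergence theorem of Arora et al. (2015).

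None of these steps is needed. The hypotheses require the restricted eigenvalue parameter $\gamma$ of $A^*$ to be much larger than $\|A^*\|$. This is possible only if the additive slack $\delta$ in the restricted eigenvalue condition is large enough that $2\delta/\gamma$ bounds the diameter of the range of $G$. The same ratio appears in the bias, and makes the bias large enough to cover the whole set onto which the algorithm projects.

### 1.1 Our contributions

We prove Theorem 5.2 of the source paper as stated, using no earlier result (Subsection 5.1). We also prove its noiseless counterpart, Theorem 5.1, with one sample per iteration, provided the projection set contains $A^*$. The source paper omits this proviso, and the noiseless claim is false without it.

Since the first proof shows that the general bound does not certify progress, we also analyze the iteration directly (Subsection 5.2). This supplementary result keeps the original step size, parameter condition and first bias term, and it is informative for some priors in every dimension. Section 6 gives examples that delimit all three results.

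**Notation.** We write $M_i$ for column $i$ of a matrix $M$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a vector $u$, $B_2(u,r)$ is the closed ball of radius $r$. For a matrix, $B_2(M,r)=\{A:\|A_i-M_i\|\le r\text{ for all }i\}$.

## 2 RELATED WORK

**Dictionary learning.** Local guarantees for alternating minimization with sparse coefficients appear in Agarwal et al. (2014) and Arora et al. (2015). The latter introduced the correlated-gradient framework on which the source paper relies. We know of no proof of the present theorem other than that of the source paper. Our description of that proof follows the outline in its Section 5.1, as its appendix was not available to us.

**Compressed sensing with generative priors.** The set-restricted eigenvalue condition, and its use to control decoding error, are due to Bora et al. (2017). They verify it for Gaussian matrices with $\gamma<1$, whereas the hypotheses below force $\gamma\ge30n$. Hand & Voroninski (2018) study the landscape of the decoding problem. The source paper extends their analysis in a secondary theorem, which is separate from the convergence bound and which we do not revisit.

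**Contraction arguments for latent variable models.** Balakrishnan et al. (2017) analyze gradient EM as a perturbation of a contractive oracle iteration. Arora et al. (2015) similarly compare with the objective given by the true coefficients. Subsection 5.2 applies this idea, together with the source paper's observation that the preconditioned gradient approximates $A-A^*$. The main proof uses neither.

## 3 PROBLEM FORMULATION

The dictionary $A^*\in\mathbb R^{m\times n}$ has columns of norm one, and $G:\mathbb R^k\to\mathbb R^n$ is known. For parameters $R,L>0$, the latent distribution $p_z$ is supported in $S=B_2(0,R/L)$. Samples are independent copies of
$$y=A^*x^*+w,\qquad x^*=G(z^*),\qquad z^*\sim p_z,$$
where the noise $w$ is independent of $z^*$, has mean zero, and satisfies $\|w\|\le N$. The following assumptions are those of the source paper, in the same order.

**Assumption 1 (Bounded outputs).** $\|G(z)\|\le R$ on the support of $p_z$.

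**Assumption 2 (Set-restricted eigenvalue condition).** For parameters $\gamma>0$ and $\delta\ge0$,
$$\|A^*(x-x')\|\ge\gamma\|x-x'\|-\delta\qquad\text{for all }x,x'\in G(S).$$

**Assumption 3 (Initialization).** We are given $A^0\in B_2(A^*,\Delta)$, where $\Delta<1$.

**Assumption 4 (Optimization oracle).** For each $y$ and each $A\in B_2(A^*,\Delta)$, an oracle returns $z\in S$ with $\|y-AG(z)\|\le\min_{z'\in S}\|y-AG(z')\|+\theta$.

**Assumption 5 (Second moment estimate).** The matrix $C^*=\mathbb E[x^*x^{*\top}]$ is invertible, and we are given a matrix $C^{-1}$ with $\|C^{-1}-(C^*)^{-1}\|\le\nu$.

**Assumption 6 (Parameter condition).** With $\kappa=\|C^{-1}\|$,
$$\nu\|C^*\|+\frac{10n\kappa R^2}{\gamma}\le\frac14.$$

Throughout, $\zeta=\theta+N$.

## 4 THE ALGORITHM

Let $\mathcal B=B_2(A^0,\Delta/2)$, and let $\operatorname{Proj}_{\mathcal B}$ be the Euclidean projection onto this closed convex set.

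> **Algorithm 1: Alternating minimization (Anonymous, n.d.)**
>
> **Inputs:** $A^0$, a step size $\eta$, and a batch size $P\ge1$.
>
> **For** $s=0,1,2,\dots$, draw fresh samples $y^1,\dots,y^P$.
>
> - **Decode:** call the oracle on $(A^s,y^p)$ to obtain $z^p\in S$, and set $x^p=G(z^p)$.
> - **Update:** set $A^{s+1}=\operatorname{Proj}_{\mathcal B}(A^s-\eta\hat g^s)$, where $\hat g^s=\frac1P\sum_{p=1}^P(A^sx^p-y^p)(x^p)^\top C^{-1}$.

The source paper prints the update without parentheses. We read it as the usual projected gradient step, as in Arora et al. (2015). If an iterate lies outside the region covered by Assumption 4, we allow the oracle to return any point of $S$.

## 5 THEORETICAL RESULTS

The first two theorems are numbered as in the source paper. We begin with the noiseless case.

**Theorem 5.1 (Noiseless convergence).** *Suppose Assumptions 1–6 hold with $N=\theta=\delta=0$, and that $A^*\in\mathcal B$. For $\eta=2/25$ and any $P\ge1$, all columns satisfy $\|A_i^t-A_i^*\|\le\epsilon$ once $t\ge17\log(\Delta/\epsilon)$.*

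**Remark 1.** As $\epsilon\to0$, this is the iteration count $O(\log(\Delta^2/\epsilon))$ of the source paper, whose further hypothesis $\kappa=1$ is not needed. The condition $A^*\in\mathcal B$ is necessary, because the iterates never leave $\mathcal B$, and it does not follow from the assumptions (Section 6). It becomes automatic if the radius of $\mathcal B$ is changed to $\Delta$, and our proof applies unchanged to that variant.

The main theorem needs no such correction.

**Theorem 5.2 (General bound).** *Suppose Assumptions 1–6 hold, and set*
$$\beta_1=\frac{400n^2\kappa^2(\zeta+\delta)^2R^2}{\gamma^2},\qquad \beta_2=\frac{4(n\Delta R+\zeta)R\kappa}{n^L}.$$
*For any step size, batch size and realization of the samples, $\|A_i^t-A_i^*\|^2\le\beta_1+\beta_2$ for all $i$ and $t$. In particular, for $\eta=2/25$ and $P=n^{2L}\log^2n$,*
$$\mathbb E\|A_i^t-A_i^*\|^2\le\Big(\frac{24}{25}\Big)^t\|A_i^0-A_i^*\|^2+\beta_1+\beta_2.$$

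The last display is the statement in the source paper.

Our supplementary result concerns the motion of the iterates, and plays no part in proving the two theorems above. The original argument uses Assumption 2 to obtain a decoding bound, its Lemma 5.5. We isolate a bound of that form as a hypothesis.

**Assumption 2′ (Stable decoding).** For each $A\in B_2(A^*,\Delta)$, the decoded vector $x=G(z)$ of a sample $y=A^*x^*+w$ almost surely satisfies
$$\|x-x^*\|\le\frac{2}{\gamma}\big(R\|A-A^*\|+\zeta+\delta\big).$$

Assumptions 1–6 imply this condition, by inequality (2) below. Unlike Assumption 2, it can be combined with Assumption 6 without restricting the diameter of $G(S)$ (Section 6).

**Theorem 5.3 (Contraction under stable decoding).** *Suppose Assumptions 1, 2′ and 3–6 hold, that $A^*\in\mathcal B$, and that $\zeta\le2nR$. For $\eta=2/25$ and any $P\ge1$,*
$$\mathbb E\|A^t-A^*\|_F^2\le\Big(\frac{47}{50}\Big)^t\|A^0-A^*\|_F^2+\beta_1+\frac{4\kappa^2R^2(\sqrt n\Delta R+N)^2}{P}.$$

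### 5.1 Proof of the convergence bounds

**Proof of Theorem 5.2.** Every iterate lies in $\mathcal B$, so $\|A_i^t-A_i^*\|\le\Delta/2+\Delta$. It therefore suffices to show that $\beta_1+\beta_2\ge9\Delta^2/4$.

Let $\lambda$ be the smallest eigenvalue of $C^*$. By Assumptions 1 and 5, $0<\lambda\le\|C^*\|\le R^2$. By Assumptions 5 and 6,
$$1=\lambda\|(C^*)^{-1}\|\le\lambda\kappa+\lambda\nu\le\lambda\kappa+\tfrac14,$$
and hence
$$\kappa R^2\ge\kappa\lambda\ge\tfrac34.\tag{1}$$

Assumption 6 now gives $\gamma\ge40n\kappa R^2\ge30n$. Since $A^*$ has unit columns, $\|A^*\|\le\sqrt n\le\gamma/2$. Assumption 2 thus yields $\gamma\|x-x'\|-\delta\le\frac\gamma2\|x-x'\|$, that is,
$$\|x-x'\|\le2\delta/\gamma\qquad\text{for all }x,x'\in G(S).\tag{2}$$

If $n\ge2$, fix $x_0\in G(S)$ and a unit vector $u$ orthogonal to $x_0$. By (2),
$$\lambda\le u^\top C^*u=\mathbb E\langle u,x^*-x_0\rangle^2\le(2\delta/\gamma)^2.$$
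Together with (1), this gives
$$\beta_1\ge100n^2\kappa^2R^2(2\delta/\gamma)^2\ge100n^2(\kappa R^2)(\kappa\lambda)\ge225>9\Delta^2/4.$$

If $n=1$, then (1) and $\Delta<1$ give $\beta_2\ge4\Delta\kappa R^2\ge3\Delta\ge9\Delta^2/4$. ∎

**Remark 2.** For $n\ge2$, the argument is insensitive to the projection radius. Since $\beta_1\ge15^2$, any radius up to $14$ would do. In particular, the change suggested in Remark 1 does not affect it.

**Proof of Theorem 5.1.** By (2) with $\delta=0$, the model $G$ takes a single value $x_0$ on $S$. The matrix $C^*=x_0x_0^\top$ is invertible, so $n=1$. Every sample equals $A^*x_0$ and is decoded as $x_0$. Therefore
$$A^s-\eta\hat g^s-A^*=(1-\eta C^*C^{-1})(A^s-A^*).$$
Assumptions 5 and 6 give $|C^*C^{-1}-1|\le\nu C^*\le1/4$, so the scalar factor lies in $[9/10,\,47/50]$. Projection onto $\mathcal B$ does not increase the distance to $A^*\in\mathcal B$. Hence $\|A^t-A^*\|\le(47/50)^t\Delta\le e^{-t/17}\Delta$. ∎

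### 5.2 Proof of contraction under stable decoding

We compare each update with the one that would use the true coefficients.

**Proof of Theorem 5.3.** Condition on the first $s$ iterations, and write $A=A^s$ and $\Sigma=A-A^*$. Both $A$ and $A^*$ lie in $\mathcal B$, so $A\in B_2(A^*,\Delta)$. Thus the oracle guarantee applies, $\|\Sigma\|\le\sqrt n\Delta$, and $\|A\|\le2\sqrt n$.

For one sample, let $d=x-x^*$ and split its contribution as
$$(Ax-y)x^\top=\underbrace{(\Sigma x^*-w)x^{*\top}}_{W}+\underbrace{Ad\,x^{*\top}+(Ax-y)d^\top}_{H}.$$
Writing $\overline W$ and $\overline H$ for the batch averages, we have
$$A-\eta\hat g^s-A^*=\Sigma(I-\eta C^*C^{-1})-\eta\overline HC^{-1}-\eta(\overline W-\Sigma C^*)C^{-1}.\tag{3}$$

For the first term, Assumption 5 gives $\|I-\eta C^*C^{-1}\|\le1-\eta+\eta\nu\|C^*\|$.

For the second, the oracle gives $\|Ax-y\|\le\|Ax^*-y\|+\theta\le\sqrt nR+\zeta$. Hence $\|H\|_F\le(3\sqrt nR+\zeta)\|d\|\le5nR\|d\|$, and by Assumption 2′,
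$$\|\overline HC^{-1}\|_F\le\frac{10n\kappa R^2}{\gamma}\|\Sigma\|_F+a,\qquad a=\frac{10n\kappa R(\zeta+\delta)}{\gamma}.$$

For the third, the $P$ copies of $W$ are conditionally independent, with mean $\Sigma C^*$ and Frobenius norm at most $(\sqrt n\Delta R+N)R$. Their variances add, so
$$\mathbb E\|(\overline W-\Sigma C^*)C^{-1}\|_F^2\le b^2,\qquad b=\frac{\kappa R(\sqrt n\Delta R+N)}{\sqrt P}.$$

Now remove the conditioning, and put $e_s=(\mathbb E\|A^s-A^*\|_F^2)^{1/2}$. Projection does not increase the Frobenius distance to $A^*$. Applying Minkowski's inequality to (3), and then Assumption 6, we obtain
$$e_{s+1}\le\Big(1-\frac{3\eta}4\Big)e_s+\eta(a+b)=\frac{47}{50}e_s+\frac3{50}\cdot\frac43(a+b).$$
By convexity of the square, and since $\frac{16}9(a+b)^2\le4a^2+4b^2$,
$$e_{s+1}^2\le\frac{47}{50}e_s^2+\frac3{50}(4a^2+4b^2).$$
Induction gives $e_t^2\le(47/50)^te_0^2+4a^2+4b^2$. As $4a^2=\beta_1$, this is the claim. ∎

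## 6 EXAMPLES

**A prior for which recovery is impossible.** Let $k=m=n\ge2$, $G(z)=z$, $R=L=1$ and $A^*=I$, with $p_z$ uniform on the unit ball. Take $N=\theta=\nu=0$, $\gamma=40n\kappa$ and $\delta=2\gamma$. Let $A^0$ be a rotation with $0<\|A^0-I\|\le\Delta/2$. Assumptions 1–6 all hold. Every sample is fitted exactly by $A^0$, so $\hat g^s=0$ and the algorithm never moves. Moreover, $A^0$ and $A^*$ generate the same data distribution. The hypotheses of Theorem 5.2 are therefore consistent, but they do not guarantee recovery by any algorithm.

**A prior for which the projection prevents convergence.** Let $n=1$, $G\equiv1$, $R=L=C^{-1}=1$, $N=\theta=\delta=\nu=0$ and $\gamma=40$. Choose $A^0$ with $\|A^0-A^*\|=\Delta>0$. Every hypothesis of the source paper's Theorem 5.1 holds, yet all points of $\mathcal B$ are at distance at least $\Delta/2$ from $A^*$. This shows that the correction in Remark 1 is needed.

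**Priors for which the iteration contracts.** Let $G(S)$ be a finite subset of $B_2(0,R)$, and suppose Assumptions 3–5 hold with $\nu\|C^*\|<1/4$. Suppose also that distinct $x,x'\in G(S)$ satisfy
$$\|A^*(x-x')\|>2\sqrt n\Delta R+2N+\theta.$$
This holds for small $\Delta$ and $\zeta$ whenever $A^*$ is injective on $G(S)$. For $A\in B_2(A^*,\Delta)$ and any $x\ne x^*$ in $G(S)$, the triangle inequality gives
$$\|Ax-y\|>\sqrt n\Delta R+N+\theta\ge\|Ax^*-y\|+\theta.$$
Decoding is thus exact, and Assumption 2′ holds with $\delta=0$ for every $\gamma$. Assumption 6 holds once $\gamma$ is large. If $A^*\in\mathcal B$ and $\zeta\le2nR$, we may let $\gamma\to\infty$ in Theorem 5.3, since the algorithm does not depend on $\gamma$. The result is geometric convergence to a mean squared error of order $1/P$.

## 7 CONCLUSION

The convergence bound for dictionary learning under a generative coefficient prior follows from two consequences of its hypotheses: a lower bound on the norm of the preconditioner, and an upper bound on the diameter of the range of the model. The same two facts show that the bound does not certify learning. Under stable decoding, a direct comparison with the true coefficients does give contraction, although our examples of this are discrete priors. Finding conditions that guarantee recovery for useful continuous priors is a natural next step, and it will require changing Assumption 2 or Assumption 6.

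## REFERENCES

Alekh Agarwal, Animashree Anandkumar, Prateek Jain, Praneeth Netrapalli, and Rashish Tandon. Learning sparsely used overcomplete dictionaries. In *Conference on Learning Theory*, pp. 123–137, 2014.

Anonymous. Dictionary learning under generative coefficient priors, with applications to compression. Manuscript submitted for double-blind review, n.d.

Sanjeev Arora, Rong Ge, Tengyu Ma, and Ankur Moitra. Simple, efficient, and neural algorithms for sparse coding. In *Conference on Learning Theory*, 2015. arXiv:1503.00778.

Sivaraman Balakrishnan, Martin J. Wainwright, and Bin Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics*, 45(1):77–120, 2017. arXiv:1408.2156.

Ashish Bora, Ajil Jalal, Eric Price, and Alexandros G. Dimakis. Compressed sensing using generative models. In *International Conference on Machine Learning*, pp. 537–546, 2017. arXiv:1703.03208.

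Paul Hand and Vladislav Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. In *Conference on Learning Theory*, pp. 970–978, 2018. arXiv:1705.07576.

Bruno A. Olshausen and David J. Field. Sparse coding with an overcomplete basis set: A strategy employed by V1? *Vision Research*, 37:3311–3325, 1997.
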